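# Minimax Error of Strongly Convex Federated Learning From Top-θ Sparsified Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In federated learning, a device can save uplink energy by sending only the $\theta=\gamma d$ largest of the $d$ entries of its update. A recent energy-optimization framework relies on an $O(1/T)$ error bound for $T$ such rounds without error feedback. We determine what an arbitrary server can achieve when each of $N\ge2$ devices sparsifies one stochastic gradient per round and drops at least two entries. The losses are $\mu$-strongly convex and $L$-smooth with $L\ge3\mu$, and their initial gradients have norm at most $H$. The noise is unbiased, may depend on the model, and has variance at most $\sigma^2$, where $0<\sigma\le H$. We prove that, for every $T$, every server has worst-case error at least a constant times

$$\frac1\mu\min\left\{(1-\gamma)H^2,\ \ \sigma H\sqrt{\frac{1-\gamma}{\gamma}}\sqrt{1+\frac{d-\theta}{\log (NT)}}\right\}.$$

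We also construct a server that attains this error, up to a factor depending only on $L/\mu$, once $T\ge\max\{N,(dH/\sigma)^{20}\}$. Beyond that threshold, the optimal error decays no faster than $1/\sqrt{\log T}$. It stops at a positive floor, which is linear in $\sigma$ for small noise.

**INDEX TERMS** Energy efficiency, federated learning, minimax lower bounds, sparsification.

## I. INTRODUCTION

Federated learning (FL) trains a model on data that stay on battery-powered devices. Its energy cost is the cost of one round multiplied by the number of rounds. Compression lowers the first factor and raises the second, so choosing a compression level requires a reliable convergence bound.

Marnissi, El Hammouti, and Bergou [1] make this choice for a scheme called Sparsified and Quantized FL (SQFL). Its devices may use the Top-$\theta$ sparsifier and keep no record of what they drop. Theorem 1 of [1] states that the error after $T$ rounds is $O(1/T)$, with sparsification affecting only the constant.

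We ask how small the error can be if the devices sparsify in this way and the server is redesigned freely. The server has room to act, since it can choose the models it sends so as to expose dropped entries.

### A. SPARSIFICATION WITH AND WITHOUT ERROR FEEDBACK

The usual remedy for the bias of Top-$\theta$ is error feedback, in which a device adds the dropped entries to its next update [2], [3]. Beznosikov et al. [4] prove an $O(1/T)$ rate for its distributed version on smooth strongly convex losses. Tight analyses of error feedback appear in [5]. Ortega et al. [6] avoid device memory by compressing the difference from the previous aggregate. All of these methods change the vector that the device compresses.

For unmodified devices, the closest earlier result is the example in [4] on which averaging Top-1 gradients diverges. Another counterexample appears in [7], and convergence to a neighborhood under biased gradients is studied in [8], [9]. These results concern specific update rules. They leave open whether a different server could remove the bias.

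### B. LOWER BOUNDS AND INEXACT ORACLES

The lower bounds of [10], [11] hold for all algorithms with a given bit budget. They let the device choose its encoder, and they vanish polynomially in $T$. Here the encoder is fixed.

Our proofs use several existing ideas.

- Hiding a random direction by concentration of measure comes from work on adversarial errors in function values [12], [13]. Related bounds for smooth losses appear in [14], [15].
- The norm of the gradient determines a convex function that is bounded below, up to a constant [16], and it does so robustly [17]. Lemma 2 is a discrete version of this principle.
- Covering directions by nets of coordinate blocks comes from the approximation of balls by polytopes [18], [19].
- We also use Nesterov's smoothing [20] and Madow's systematic sampling [21].

### C. CONTRIBUTION

We work with smooth strongly convex losses, one local step, and worst-case unbiased noise, as specified in Section II. To our knowledge, these are the first matching bounds over all servers for Top-$\theta$ sparsified stochastic gradients.

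- We prove the lower bound in the abstract for every $T$. The main step constructs bounded, zero-mean noise that decides which nearly tied entries are dropped. Different losses then produce identically distributed messages.
- We give a server that matches the bound in $T$, $d$, $\gamma$, $\sigma$, and $H$ once $T$ exceeds a polynomial threshold. The constant depends on the condition number.
- We deduce that, below a constant times $(1-\gamma)H^2/\mu$, a target error $\epsilon$ is either unattainable or requires $\log(NT)=\Omega(d/\epsilon^2)$, for fixed $\gamma,\sigma,H,\mu$. We also show that the $O(1/T)$ bound of [1] fails for Top-$\theta$ with one local step and no quantization.

Section II gives the model and Section III the server. Section IV states the bounds, Section V derives their consequences, and Section VI concludes. Proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. The restriction of $x$ to a coordinate set $B$ is $x_B$. The root mean square (RMS) of $X$ is $(\mathbb E\|X\|^2)^{1/2}$. The positive constants $c,C$ are absolute, while $C_\kappa$ depends only on $\kappa=L/\mu$. Their values may change between lines.

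## II. SYSTEM MODEL

### A. LEARNING MODEL

There are $N\ge2$ devices with losses $f_k:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\frac1N\sum_kf_k$, whose minimizer is $w^*$. An initial model $w_0$ is known.

*Assumption 1:* The parameters satisfy $\kappa\ge3$ and $0<\sigma\le H$. For every device $k$:

1. $f_k$ is $\mu$-strongly convex and $L$-smooth.
2. $\|\nabla f_k(w_0)\|\le H$.
3. A stochastic gradient at $w$ is $G=\nabla f_k(w)+\xi$. The noise is drawn afresh from an unknown law that may depend on $k$ and $w$, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

The ball $\mathcal W$ of radius $H/\mu$ around $w_0$ contains $w^*$. On this ball, $\|\nabla f_k\|\le2\kappa H$.

### B. SPARSIFICATION

The operator $S$ keeps the $\theta$ entries of largest magnitude and sets the rest to zero. Ties are broken by index. We write $\gamma=\theta/d$ and $q=d-\theta$, and we assume $\theta\ge1$ and $q\ge2$.

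A device that receives $w$ computes one stochastic gradient $G$ and returns $S(G)$ with the kept indices. Up to the step size, this is the SQFL device with one local iteration and no quantization.

### C. SERVER MODEL

In each of $T$ rounds, the server sends each device a point of $\mathbb R^d$ and receives its reply. It then outputs a model $\hat w$. The server knows the parameters, may be randomized, and has unlimited memory and computation. Different devices may receive different points.

A lower bound in this model also covers partial participation and any quantization applied after $S$, because the server can simulate both.

## III. GRADIENT RECOVERY ALGORITHM

Three quantities govern our results:

$$Z=\sqrt{1-\gamma}\,H,\qquad \tilde\sigma=\frac{\sigma}{\sqrt\gamma},\qquad \Lambda=\sqrt{1+\frac q{\log(NT)}}. \tag{1}$$

The server runs projected gradient descent on $\mathcal W$ with estimated gradients. If $\tilde\sigma\Lambda>Z$, it estimates them by averaging replies. If $\tilde\sigma\Lambda\le Z$, it reconstructs the dropped entries as follows, assuming that

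$$T\ge T_0:=\max\{N,(dH/\sigma)^{20}\}.$$

The reconstruction takes place in a set $B$ of $m=\min\{d,2q\}$ coordinates. Every reply shows at least the $m-q$ largest entries of $G_B$. Set

$$\gamma'=\frac{m-q}m\ge\frac\gamma2,\qquad \ell=\frac{6\kappa Z}{\mu\sqrt{\gamma'}},\qquad n=\lceil T^{1/3}\rceil,\qquad \tau=\frac{\sqrt{\tilde\sigma Z\Lambda}}\mu .$$

To measure the loss at a point $x_0$, the server descends from it and adds up the observed slopes. Let $g_i$ be the reply at $x_i$, with its entries outside $B$ set to zero. Define

$$x_{i+1}=x_i-\frac\ell n\frac{g_i}{\|g_i\|},\qquad Y(x_0)=\frac\ell n\sum_{i=0}^{n-1}\|g_i\|, \tag{2}$$

with no move when $g_i=0$.

To turn these measurements into a gradient, put $d_0=\min\{m,\lfloor(\log T)/10\rfloor\}$. Split $B$ into $M=\lceil m/d_0\rceil$ blocks of size at most $d_0$. Let $\mathcal V\subset\mathbb R^B$ be the union of $\frac12$-nets of the unit spheres of these blocks, each with at most $5^{d_0}$ points.

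**Algorithm 1** Recovery of $\nabla f_k(x)$ for $x\in\mathcal W$

1. Query $x$. Let $B$ consist of the $q$ dropped coordinates and the $m-q$ kept coordinates of smallest magnitude.
2. Draw a uniformly random orthogonal map $O$ of $\mathbb R^B$, and set $\mathcal U=\tau O\mathcal V$.
3. For each $u\in\mathcal U$, compute $Y(x+u)$ and $Y(x-u)$ by (2).
4. Find $\hat g\in\mathbb R^B$ minimizing $\max_{u\in\mathcal U}\left|\frac12\big(Y(x+u)-Y(x-u)\big)-\langle\hat g,u\rangle\right|$.
5. Project $\hat g$ onto the ball of radius $5\kappa Z$ around zero. Return this vector on $B$, and the reply from step 1 outside $B$.

Step 4 is a linear program.

## IV. MINIMAX ERROR OF SPARSIFIED FL

### A. PROBLEM FORMULATION

We study

$$\mathcal E(T)=\inf_{\text{servers}}\ \sup_{\text{instances}}\ \mathbb E[F(\hat w)]-F(w^*),$$

where an instance consists of losses and noise laws satisfying Assumption 1. We compare it with

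$$\Phi(T)=\frac1\mu\min\{Z^2,\ \tilde\sigma Z\Lambda\}, \tag{3}$$

which is the expression in the abstract. All statements below are in the model of Section II.

### B. LOWER BOUND FOR ALL SERVERS

We first construct instances that have distant minimizers and look identical at most points.

*Lemma 1:* Let $T\ge1$ and $r=\lfloor q/2\rfloor$. There are instances indexed by $v\in\{\pm1\}^r$, sets $\mathcal T_v\subseteq\mathbb R^d$, and reference reply laws independent of $v$, with the following properties.

1. Each instance satisfies Assumption 1, with $\|\xi\|\le\sigma$ almost surely.
2. At every $w\in\mathcal T_v$, each device's reply in instance $v$ has its reference law.
3. For fixed $w$ and uniform $v$, $\Pr(w\notin\mathcal T_v)\le1/(4NT)$.
4. The minimizer of instance $v$ is $w_0-\Delta(0,v)$, where $\Delta>0$ and $\mu r\Delta^2\ge c\,\Phi(T)$.

*Proof:* See Appendix C.1. ■

The instances differ by a function of the sum of the smallest coordinates. The gradient of this sum is supported on dropped entries, but it jumps at ties. Smoothing the sum spreads its gradient over nearly tied entries, some of which would be visible. The noise hides them again by dropping each entry with probability equal to its weight in the smoothed sum.

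*Theorem 1:* For every $T\ge1$,

$$\mathcal E(T)\ge c\,\Phi(T).$$

This holds even if the noise is required to satisfy $\|\xi\|\le\sigma$ almost surely.

*Proof:* See Appendix C.2. ■

### C. MATCHING UPPER BOUND

The next lemma bounds the error of (2) for every realization of the noise.

*Lemma 2:* Suppose that $\|\nabla f_k(x_0)_B\|\le\mu\sqrt{\gamma'}\,\ell$. Let $f_B^*$ be the minimum of $f_k$ on $x_0+\mathbb R^B$, and let $\xi_i$ be the noise at $x_i$. Then

$$\big|Y(x_0)-(f_k(x_0)-f_B^*)\big|\le\frac{4\ell}n\sum_{i=0}^{n-1}\|\xi_i\|+\frac{L\ell^2}n. \tag{4}$$

*Proof:* See Appendix C.3. ■

The first term of (4) does not average out. Algorithm 1 limits its effect by probing many directions.

*Lemma 3:* Let $T\ge T_0$, $\tilde\sigma\Lambda\le Z$, and $x\in\mathcal W$. Algorithm 1 uses at most $5T^{7/12}$ rounds and estimates $\nabla f_k(x)$ with RMS error at most $C_\kappa\sqrt{\tilde\sigma Z\Lambda}$.

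*Proof:* See Appendix C.4. ■

*Theorem 2:* For $T\ge4(1-\gamma)^{-3/2}$, we have $\mathcal E(T)\le C_\kappa Z^2/\mu$. For $T\ge T_0$,

$$\mathcal E(T)\le C_\kappa\,\Phi(T).$$

*Proof:* See Appendix C.5. ■

The two theorems identify three regimes, up to factors depending on $\kappa$.

| Number of rounds | Minimax error |
|---|---|
| $T\ge4(1-\gamma)^{-3/2}$ and $\log(NT)\le\frac{\sigma^2d}{\gamma H^2}$ | $\frac{(1-\gamma)H^2}\mu$ |
| $T\ge T_0$ and $\frac{\sigma^2d}{\gamma H^2}\le\log(NT)\le q$ | $\frac{(1-\gamma)\sigma H}\mu\sqrt{\frac d{\gamma\log T}}$ |
| $T\ge T_0$ and $\log(NT)\ge q$ | $\frac1\mu\min\left\{(1-\gamma)H^2,\ \sigma H\sqrt{\frac{1-\gamma}\gamma}\right\}$ |

The first regime does not need the threshold $T_0$, and it can be very long. For $d=2\times10^6$, $\gamma=0.26$, and $\sigma=H/100$, it lasts beyond $NT=e^{700}$. Throughout that range, no server improves on projected descent with averaged replies by more than a factor $C_\kappa$ in the worst case.

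## V. CONSEQUENCES FOR ENERGY OPTIMIZATION

### A. ROUNDS NEEDED FOR A TARGET ACCURACY

*Proposition 1:* For $\epsilon>0$, define

$$A(\epsilon)=\frac{(1-\gamma)^2\,d\,\sigma^2H^2}{\gamma\mu^2\epsilon^2},$$

and let $c$ and $C_\kappa$ be the constants of Theorems 1 and 2.

1. If $\mathcal E(T)\le\epsilon<cZ^2/\mu$, then $\epsilon\ge c\tilde\sigma Z/\mu$ and $\log(NT)\ge c^2A(\epsilon)$.
2. If $\epsilon\ge\sqrt2\,C_\kappa\tilde\sigma Z/\mu$, $T\ge T_0$, and $\log(NT)\ge2C_\kappa^2A(\epsilon)$, then $\mathcal E(T)\le\epsilon$.

*Proof:* Apply the two theorems and the identity

$$(\tilde\sigma Z\Lambda/\mu)^2=(\tilde\sigma Z/\mu)^2+\epsilon^2A(\epsilon)/\log(NT).\qquad■$$

In the energy model of [1], every round costs at least a fixed positive amount. For the devices of Section II, the first statement therefore gives an exponential lower bound on the energy needed to guarantee the target.

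### B. RELATION TO THE SQFL BOUND

With one local step, full participation, and no quantization, SQFL is one of the servers of Section II. In our hard instances, each stochastic gradient at $w$ equals $w$ plus a uniformly bounded vector. For step sizes at most one, each updated coordinate is then a convex combination of its old value and bounded numbers. The iterates and gradients stay bounded, as Assumption 1 of [1] requires.

Choosing $\lambda=\sqrt r$ in Appendix C.1 gives a finite family that does not depend on $T$. By the argument of Appendix C.2, its average error is bounded away from zero for all $T$. Hence Theorem 1 of [1] does not hold for Top-$\theta$ in this case. Its proof discards an inner product in equation (41) of [1], which need not vanish for a biased sparsifier.

Keeping $\theta$ uniformly random entries behaves differently. The server can divide each reply by $\gamma$ to obtain an unbiased gradient, and projected stochastic gradient descent then has error $O(1/T)$. The two sparsifiers have the same parameter $\gamma$, so this parameter alone does not determine the number of rounds.

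## VI. CONCLUSION

For smooth strongly convex losses and worst-case unbiased noise, we determined the minimax error of FL from Top-$\theta$ stochastic gradients. The characterization holds up to a function of $\kappa$ for $T\ge T_0$, and the lower bound holds for every $T$. Under these assumptions, guaranteed convergence to the optimum requires a change at the devices.

We did not optimize $T_0$ or the dependence on $\kappa$. The lower bound does not cover several local steps, quantization before sparsification, or noise known to have more structure, such as Gaussian noise.

## APPENDIX

### A. NOTATIONS

For a function $g$ with locally Lipschitz gradient, $\|\nabla^2g(w)\|$ denotes the local Lipschitz constant of $\nabla g$ at $w$. The usual product-rule and chain-rule bounds apply to it. A uniform bound on it makes $\nabla g$ globally Lipschitz.

We fix two smooth functions. The first is $\varphi:\mathbb R\to[-2,2]$, with $\varphi(t)=t$ for $|t|\le1$ and $\varphi(t)=0$ for $|t|\ge2$. The second is $\psi:\mathbb R\to[0,1]$, with $\psi(t)=0$ for $t\le0$ and $\psi(t)=1$ for $t\ge1$.

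### B. USEFUL LEMMAS

*Lemma 4 ([21]):* Let $\pi\in[0,1]^D$ have integer sum $p$. There is a random set $J$ of size $p$ with $\Pr(i\in J)=\pi_i$ for all $i$.

To obtain it, place half-open intervals of lengths $\pi_i$ end to end on $[0,p)$. Draw $t$ uniformly from $[0,1)$, and select the intervals containing $t,t+1,\dots,t+p-1$.

*Lemma 5 (see [22]):* The following facts hold.

1. For uniform $v\in\{\pm1\}^r$ and $x\in\mathbb R^r$, $\Pr(|\langle v,x\rangle|>\lambda\|x\|)\le2e^{-\lambda^2/2}$.
2. The unit sphere of $\mathbb R^j$ has a $\frac12$-net with at most $5^j$ points.
3. If $e$ is uniform on the unit sphere of $\mathbb R^m$ and $R$ is 1-Lipschitz, then $\Pr(|R(e)-\mathbb ER(e)|>t)\le2e^{-cmt^2}$.

By a union bound and integration, the largest of $K$ deviations as in item 3 has RMS at most $C\sqrt{\log(2K)/m}$. Independence is not needed.

### C. PROOFS

#### 1) PROOF OF LEMMA 1

Multiplying all losses and noises by a positive constant multiplies $\mu,L,H,\sigma$, and $\Phi$ by that constant. We may thus assume $\mu=1/2$ and $L\ge3/2$.

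Put $p=q-r\ge r$ and $D=\theta+p$, and write $w=(s,y)\in\mathbb R^D\times\mathbb R^r$. Define

$$a=\frac H{2\sqrt d},\qquad b=\min\left\{\frac a{16},\frac\sigma{3\sqrt{\min\{\theta,p\}}}\right\},$$

$$\lambda^2=\min\{r,\,2\log(8NT)\},\qquad \delta^2=\min\left\{\frac{a^2}{64},\frac{ab\sqrt r}{2\lambda}\right\}.$$

After translating the domain, $w_0=(a\mathbf 1,0)$.

**Step 1: A smoothed sum of the $p$ smallest magnitudes.** Let $\omega(t)=|t|$ for $|t|\ge a/8$, and $\omega(t)=a/16+4t^2/a$ otherwise. Then $|\omega'|\le1$, and $\omega'$ is $(8/a)$-Lipschitz. For $\beta>0$, set

$$u(s,\beta)=\min\left\{\sum_i\pi_i\omega(s_i)+\frac\beta2\|\pi\|^2:\ \pi\in[0,1]^D,\ \sum_i\pi_i=p\right\}. \tag{5}$$

The minimizer $\pi=\pi(s,\beta)$ is unique and has $\|\pi\|\le\sqrt p$. By the envelope theorem,

$$\partial_{s_i}u=\pi_i\omega'(s_i),\qquad \partial_\beta u=\tfrac12\|\pi\|^2. \tag{6}$$

Let $\bar\pi=\pi(\bar s,\bar\beta)$, and apply $\omega$ entrywise. Adding the two optimality conditions gives

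$$\langle\omega(s)+\beta\pi-\omega(\bar s)-\bar\beta\bar\pi,\ \pi-\bar\pi\rangle\le0.$$

It follows that

$$\beta\|\pi-\bar\pi\|\le\|s-\bar s\|+\sqrt p\,|\beta-\bar\beta|. \tag{7}$$

**Step 2: The perturbation.** For $v\in\{\pm1\}^r$, define

$$z(y)=\frac{\delta^2}{pa}\sum_{j=1}^rv_j\varphi(y_j/\delta),\qquad \beta(y)=\sqrt{b^2+(|z(y)|-b)_+^2},$$

$$U(w)=u(s,\beta(y)),\qquad X(w)=\psi\!\left(\frac{2U(w)}{pa}-1\right),\qquad h_v=c_0\,pa\,zX.$$

Here $c_0\in(0,1]$ is a small absolute constant. Since $\delta\le a/8$ and $r\le p$,

$$|z|\le\frac a{32},\qquad\|\nabla z\|\le\frac C{\sqrt p},\qquad\|\nabla^2z\|\le\frac C{pa}.$$

We also have $|z|/\sqrt2\le\beta\le a$. As a function of $z$, $\beta$ is continuously differentiable, with first derivative at most $1$ in magnitude and second derivative at most $1/\beta$. As a function of $y$, it therefore satisfies

$$\|\nabla\beta\|\le\frac C{\sqrt p},\qquad\|\nabla^2\beta\|\le\frac C{p\beta}.$$

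By (7), the map $w\mapsto\pi(s,\beta(y))$ has local Lipschitz constant at most $C/\beta$. Equation (6) then gives $\|\nabla U\|\le C\sqrt p$ and $\|\nabla^2U\|\le C/\beta$. Hence

$$\|\nabla X\|\le\frac C{a\sqrt p},\qquad\|\nabla^2X\|\le\frac C{pa\beta}.$$

The product rule shows that $\nabla h_v$ is bounded and that

$$\|\nabla^2h_v\|\le c_0pa\big(\|\nabla^2z\|+2\|\nabla z\|\|\nabla X\|+|z|\|\nabla^2X\|\big)\le Cc_0.$$

We take $c_0$ small enough that $\nabla h_v$ is $\frac12$-Lipschitz.

**Step 3: The losses and their minimizer.** Let $\rho=\lfloor N/2\rfloor/N\in[\frac13,\frac12]$. The first $\lfloor N/2\rfloor$ devices have loss $\frac12\|w\|^2+h_v(w)$. The others have loss $\frac12\|w-w_0/(1-\rho)\|^2$ and no noise. All losses are $\frac12$-strongly convex and $\frac32$-smooth, and

$$\nabla F(w)=w-w_0+\rho\nabla h_v(w).$$

At $s=a\mathbf1$ we have $U\ge pa$, so $X=1$ and $\nabla X=0$. Thus $\nabla h_v(a\mathbf1,y)=(0,c_0\delta v)$ whenever $\|y\|_\infty\le\delta$. In particular, every gradient at $w_0$ has norm at most $H$. The minimizer is $w_0-\Delta(0,v)$ with $\Delta=\rho c_0\delta$.

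To bound $\Delta$, use $r\ge q/3$ and $\min\{\theta,p\}\le2\gamma q$. These give

$$ra^2\ge\frac{Z^2}{12},\qquad \frac{ra\sigma}{\sqrt{\min\{\theta,p\}}}\ge c\tilde\sigma Z,\qquad\frac{\sqrt r}\lambda\ge\max\{1,c\Lambda\}.$$

Therefore $r\delta^2\ge c\min\{Z^2,\tilde\sigma Z\Lambda\}$, which proves item 4.

**Step 4: The sets $\mathcal T_v$.** Let $\mathcal T_v=\{w:|z(y)|\le b\}$. By the choice of $\delta$, a point belongs to $\mathcal T_v$ whenever

$$\Big|\sum_jv_j\varphi(y_j/\delta)\Big|\le2\lambda\sqrt r.$$

This always holds if $\lambda=\sqrt r$. Otherwise, by Lemma 5, it fails with probability at most $2e^{-\lambda^2/2}=1/(4NT)$. This proves item 3.

On $\mathcal T_v$ we have $\beta=b$ and $\nabla\beta=0$. So $\pi=\pi(s,b)$ does not depend on $v$, and

$$\partial_{s_i}h_v=\alpha\,\pi_i\omega'(s_i),\qquad\partial_{y_j}h_v=c_0\delta v_j\varphi'(y_j/\delta)X, \tag{8}$$

where $\alpha=2c_0z\,\psi'(2U/(pa)-1)$. For small $c_0$, we have $|\alpha|\le b/2$ and $|\partial_{y_j}h_v|\le a/4$. The latter derivative vanishes when $|y_j|\ge a/4$.

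**Step 5: The noise.** Consider a device in the first group. Its noise is zero unless $w\in\mathcal T_v$ and $u(s,b)>pa/2$. In that case, draw $J$ from Lemma 4 with marginals $\pi$. Leave the $y$-coordinates noiseless, and on the $s$-coordinates set

$$\xi_i=(b-\alpha)\,\omega'(s_i)\,(\pi_i-\mathbf1_{i\in J}). \tag{9}$$

This noise has mean zero. Moreover,

$$\|\pi-\mathbf1_J\|^2\le\|\pi-\mathbf1_J\|_1=2\sum_{i\in J}(1-\pi_i)=2\sum_{i\notin J}\pi_i\le2\min\{p,\theta\}.$$

Thus $\|\xi\|^2\le\frac92b^2\min\{p,\theta\}\le\sigma^2$, which completes item 1.

**Step 6: The replies do not depend on $v$.** The second group of devices does not depend on $v$. For the first group, define the reference stochastic gradient as $w$ if $u(s,b)\le pa/2$. Otherwise, define it as $w$ plus the noise (9) with $\alpha=0$. The reference reply is its image under $S$.

Let $w\in\mathcal T_v$. If $u(s,b)\le pa/2$, then $\nabla h_v(w)=0$ and the replies agree. Otherwise, use the same $J$ for both replies. By (8) and (9), the $s$-coordinates of the stochastic gradient are

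$$G_i=s_i+\omega'(s_i)\big(b\pi_i-(b-\alpha)\mathbf1_{i\in J}\big). \tag{10}$$

Put $t_i=\omega(s_i)+b\pi_i$ and $t^*=\max\{t_i:\pi_i>0\}$. Optimality in (5) gives $t_i\ge t^*$ whenever $\pi_i<1$, since otherwise moving mass to $i$ would lower the objective. Also $u(s,b)\le pt^*$, so $t^*>a/2$. We now examine each type of coordinate.

- If $i\notin J$, then $\pi_i<1$, so $\omega(s_i)\ge t^*-b>a/8$. Hence $|G_i|=t_i\ge t^*$. There are $\theta$ such entries, and they equal the reference entries.
- If $i\in J$ and $|s_i|\ge a/8$, then $2b\le t_i\le t^*$. Hence $|G_i|=t_i-(b-\alpha)<t^*$.
- If $i\in J$ and $|s_i|<a/8$, then $|G_i|\le a/8+3b/2<t^*$.
- A $y$-coordinate with $|y_j|\ge a/4$ equals its reference entry. Every other $y$-coordinate has magnitude less than $a/2<t^*$.

The same bounds hold for the reference vector. The two vectors thus share $\theta$ entries of magnitude at least $t^*$, and they differ only in entries that are strictly smaller in both. Their images under $S$ coincide, as do the kept indices. This proves item 2. ■

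#### 2) PROOF OF THEOREM 1

Fix a server and draw $v$ uniformly. Run the server with the reference replies of Lemma 1. Its at most $NT$ queries and its output $\hat w$ are independent of $v$.

By item 3, all these queries lie in $\mathcal T_v$ with probability at least $3/4$. By item 2, the run on instance $v$ can be coupled to coincide with the reference run on this event.

By symmetry, $\langle\hat w-w_0,(0,v)\rangle\ge0$ with probability at least $1/2$. Both events therefore hold with probability at least $1/4$. When they do, the error on instance $v$ is at least

$$\frac\mu2\|\hat w-w_0+\Delta(0,v)\|^2\ge\frac\mu2r\Delta^2.$$

By item 4, the expected error averaged over $v$ is at least $c\,\Phi(T)$. Some instance has at least this error. ■

#### 3) PROOF OF LEMMA 2

Let $\eta=\ell/n$, $E_i=f_k(x_i)-f_B^*$, and $e_i=2\eta\|\xi_i\|+L\eta^2/2$. The vector $g_i$ keeps some entries of $\nabla f_k(x_i)+\xi_i$, so

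$$\langle\nabla f_k(x_i)+\xi_i,\ g_i\rangle=\|g_i\|^2.$$

Smoothness then gives

$$\big|E_i-E_{i+1}-\eta\|g_i\|\big|\le\eta\|\xi_i\|+L\eta^2/2. \tag{11}$$

Since $g_i$ keeps the $m-q$ largest entries in $B$, strong convexity on $x_0+\mathbb R^B$ gives

$$\|g_i\|\ge\sqrt{\gamma'}\,\|\nabla f_k(x_i)_B\|-\|\xi_i\|\ge\sqrt{2\gamma'\mu E_i}-\|\xi_i\|.$$

Set $W_i=E_i-\sum_{j<i}e_j$. The last two displays imply

$$W_{i+1}\le W_i-\eta\sqrt{2\gamma'\mu E_i}.$$

Suppose that $W_n>0$. Then $0<W_i\le E_i$ for all $i$, so $\sqrt{W_{i+1}}\le\sqrt{W_i}-\eta\sqrt{\gamma'\mu/2}$. Summing gives

$$\sqrt{W_n}\le\sqrt{E_0}-\ell\sqrt{\gamma'\mu/2}\le0,$$

where the last step uses $E_0\le\|\nabla f_k(x_0)_B\|^2/(2\mu)$. This is a contradiction, so $0\le E_n\le\sum_ie_i$.

Finally, summing (11) gives $|Y(x_0)-E_0|\le E_n+\sum_ie_i\le2\sum_ie_i$, which is (4). ■

#### 4) PROOF OF LEMMA 3

**Parameters.** Since $T\ge d^{20}$, $T\ge N$, and $d\ge3$, we have $d_0\ge\log m$ and

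$$|\mathcal V|\le d\,5^{d_0}\le T^{1/4},\qquad\log(2|\mathcal V|)\le4d_0\le\frac{8m}M,\qquad M\le C\Lambda^2. \tag{12}$$

The number of rounds is $1+2|\mathcal V|n\le5T^{7/12}$. The hypothesis $\tilde\sigma\Lambda\le Z$ gives $\tau\le Z/\mu$ and $\sigma\le\sqrt{\tilde\sigma Z\Lambda}$.

**The first reply.** Let $G=\nabla f_k(x)+\xi$ be the stochastic gradient in step 1, and put $g=\nabla f_k(x)_B$. The error outside $B$ is at most $\|\xi\|$. Since $B$ holds the $m\le2q$ smallest entries of $G$,

$$\|g\|\le\sqrt{m/d}\,\|G\|+\|\xi\|\le3\kappa Z+2\|\xi\|.$$

If $\|\xi\|>Z$, the projection in step 5 keeps the error on $B$ below $10\kappa\|\xi\|$. This case and the error outside $B$ together contribute at most $C_\kappa\sigma$ to the RMS error.

Now condition on any $\xi$ with $\|\xi\|\le Z$. Then $\|g\|\le5\kappa Z$, so the projection cannot increase the error.

**The measured values.** Each point $x\pm u$ satisfies $\|\nabla f_k(x\pm u)_B\|\le5\kappa Z+L\tau\le6\kappa Z$. Lemma 2 applies to all these points, with the same $f_B^*$.

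In one run of (2), the average $\frac1n\sum_i\|\xi_i\|$ is at most $\sigma$ plus an average of martingale differences. The latter has second moment at most $\sigma^2/n$. There are $2|\mathcal V|\le2n$ runs, so the largest of the averages $\frac1n\sum_i\|\xi_i\|$ has RMS at most $C\sigma$.

Let $\nu$ be the largest left side of (4) over these runs. Since $n\ge dH/\sigma\ge Z/(\sigma\sqrt\gamma)$,

$$(\mathbb E\nu^2)^{1/2}\le C\ell\sigma+\frac{L\ell^2}n\le C_\kappa\frac{\tilde\sigma Z}\mu. \tag{13}$$

**The curvature error.** For $u\in\mathbb R^B$, define

$$R(u)=\tfrac12\big(f_k(x+u)-f_k(x-u)\big)-\langle g,u\rangle.$$

This function is odd and satisfies $\|\nabla R(u)\|\le L\|u\|$. Thus $e\mapsto R(\tau e)$ has mean zero and is $L\tau^2$-Lipschitz on the unit sphere. For each $e\in\mathcal V$, the point $Oe$ is uniform on that sphere. Lemma 5 and (12) give

$$\Big(\mathbb E\max_{u\in\mathcal U}R(u)^2\Big)^{1/2}\le\frac{CL\tau^2}{\sqrt M}. \tag{14}$$

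**The fit.** For any $\zeta\in\mathbb R^B$, some block of $O^\top\zeta$ has norm at least $\|\zeta\|/\sqrt M$. The net of that block gives

$$\max_{u\in\mathcal U}|\langle\zeta,u\rangle|\ge\frac{\tau\|\zeta\|}{2\sqrt M}.$$

The objective in step 4 is at most $\nu+\max_u|R(u)|$ at $g$, and hence also at its minimizer $\hat g$. Taking $\zeta=\hat g-g$ yields

$$\|\hat g-g\|\le\frac{4\sqrt M}\tau\Big(\nu+\max_{u\in\mathcal U}|R(u)|\Big).$$

By (12)–(14), the RMS of the right side is at most

$$C_\kappa\frac{\Lambda\tilde\sigma Z}{\mu\tau}+CL\tau\le C_\kappa\sqrt{\tilde\sigma Z\Lambda}.\qquad■$$

#### 5) PROOF OF THEOREM 2

Suppose that each $\nabla f_k(x)$, for $x\in\mathcal W$, can be estimated with RMS error at most $\varepsilon_g$. The server runs these procedures in parallel and averages the results. By Minkowski's inequality, the average $\hat G$ estimates $\nabla F(x)$ with RMS error at most $\varepsilon_g$.

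Starting from $w_0$, set $w_{j+1}=\mathrm{Proj}_{\mathcal W}(w_j-\hat G_j/L)$. An exact gradient step contracts distances by $1-1/\kappa$, so

$$\|w_{j+1}-w^*\|\le(1-1/\kappa)\|w_j-w^*\|+\|\hat G_j-\nabla F(w_j)\|/L.$$

After $P$ steps, the bound $(1-1/\kappa)^P\le\kappa/P$ and smoothness give

$$\mathbb E[F(w_P)]-F(w^*)\le\frac\kappa{2\mu}\left(\frac{\kappa H}P+\varepsilon_g\right)^2. \tag{15}$$

For the first statement, average $\lceil1/(1-\gamma)\rceil$ replies at $x$. Since $\|S(G)-G\|\le\sqrt{1-\gamma}\,\|G\|$ and the noise is unbiased, we may take

$$\varepsilon_g=\sqrt{1-\gamma}\,(2\kappa H+2\sigma)\le4\kappa Z.$$

Choose $P=\lceil(1-\gamma)^{-1/2}\rceil$. This uses at most $4(1-\gamma)^{-3/2}$ rounds, and (15) is at most $C_\kappa Z^2/\mu$. Since $T_0\ge4(1-\gamma)^{-3/2}$, the second statement also follows when $\tilde\sigma\Lambda>Z$.

When $\tilde\sigma\Lambda\le Z$, use Algorithm 1 with $P=\lfloor T^{1/3}\rfloor$. By Lemma 3, this takes at most $5T^{11/12}\le T$ rounds, because $T\ge3^{20}$. We may take $\varepsilon_g=C_\kappa\sqrt{\tilde\sigma Z\Lambda}$, and we have $H/P\le\sigma\le\sqrt{\tilde\sigma Z\Lambda}$. Hence (15) is at most $C_\kappa\tilde\sigma Z\Lambda/\mu=C_\kappa\Phi(T)$. ■
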